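# Local Minima in Envelope Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An envelope is estimated by minimizing $\log|\Gamma^TM\Gamma|+\log|\Gamma^T(M+U)^{-1}\Gamma|$ over the $u$-dimensional subspaces of $\mathbb R^d$. We ask how many strict local minima this function can have when $M>0$ and $U\ge0$ are unrestricted. The largest number is $(d/u)^{\Theta(u^2)}$ uniformly over $u\le d/2$, and hence $2^{\Theta(d^2)}$ at $u=\lfloor d/2\rfloor$. For fixed $u$ its exact order is $d^{u(u+3)/2}$. In contrast, the 1D algorithm has at most $(d^2/2)^u$ possible outputs when each step stops at a strict local minimum. The lower bounds are worst-case results and use matrices $U$ of full rank.

## 1 Introduction

Envelope methods improve multivariate estimation by separating the variation that bears on a parameter from the variation that does not (Cook, Li and Chiaromonte, 2010). Cook and Zhang (2016) showed that response, partial and predictor envelopes are all estimated by minimizing one function $J$ over the Grassmann manifold of $u$-dimensional subspaces of $\mathbb R^d$.

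They also found that this full Grassmann (FG) optimization is often caught in local minima once the real dimension $u(d-u)$ is large. Their remedy was the 1D algorithm, which extracts one direction at a time. Cook, Forzani and Su (2016) observed that it reduces the difficulty without removing it, and proposed starting values chosen among sets of $u$ eigenvectors. Faster sequential methods followed (Cook and Zhang, 2018), as did dimension selection rules that require optimization at every working dimension (Zhang and Mai, 2018).

Local minima motivate much of this work, yet we know of no attempt to count them. The eigenvector picture suggests about $\binom du$ of them. The emphasis on $u(d-u)$ suggests a number exponential in $u(d-u)$.

In this article we determine the growth of the largest possible number $L(u,d)$ of strict local minima. First, we show that
$$\log L(u,d)\asymp u^2\log(d/u),\qquad 1\le u\le d/2,$$
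with absolute constants. Thus $u(d-u)$ is the right measure when $u$ and $d-u$ are comparable, and the count then far exceeds the number $2^d$ of all sets of eigenvectors. Second, for fixed $u$ we find the exact order, $L(u,d)\asymp d^{u(u+3)/2}$. The corresponding count is $O(d^u)$ for the population objective function at the true dimension, and the 1D algorithm has $O(d^{2u})$ possible outputs. Sequential optimization therefore reduces the worst-case exponent from quadratic to linear in $u$.

Section 2 reviews the objective function. Section 3 gives the results for FG optimization, Section 4 treats the 1D algorithm, and Section 5 concludes. Proofs are in the Appendix.

We use the following notation. The Grassmann manifold is $\mathcal G_{u,d}$, and its points are represented by semi-orthogonal bases $\Gamma\in\mathbb R^{d\times u}$ or by projections $P_\Gamma=I-Q_\Gamma$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Frobenius. The $b$-th largest eigenvalue of a symmetric matrix is $\lambda_b(\cdot)$. Throughout, $\kappa=u(u+3)/2$.

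## 2 Review of envelopes

Let $M>0$ and $U\ge0$ be symmetric $d\times d$ matrices.

**Definition 1** (Cook, Li and Chiaromonte, 2010). The envelope $\mathcal E_M(U)$ is the smallest $M$-invariant subspace that contains $\mathrm{span}(U)$.

The objective function of Cook and Zhang (2016) is
$$J(\Gamma)=\log|\Gamma^TM\Gamma|+\log|\Gamma^TN\Gamma|,\qquad N=(M+U)^{-1}.\tag{2.1}$$
When $u=\dim\mathcal E_M(U)$, its global minimizer spans the envelope. In practice $M$ and $U$ are replaced by estimates and $u$ is a working dimension, so the matrices need have no envelope structure.

**Definition 2.** $L(u,d)$ is the supremum, over $M>0$ and $U\ge0$, of the number of strict local minimizers of $J$ on $\mathcal G_{u,d}$. We set $L(0,d)=L(d,d)=1$.

Multiplying $N$ by a constant only shifts $J$, and $cN^{-1}-M>0$ for large $c$. Hence $(M,N)$ may be treated as an arbitrary pair of positive definite matrices. If $(\Gamma,\Gamma_0)$ is orthogonal, then $|\Gamma^TM\Gamma|=|M|\,|\Gamma_0^TM^{-1}\Gamma_0|$, and likewise for $N$. Consequently $L(u,d)=L(d-u,d)$, and it is enough to study $u\le d/2$.

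## 3 Local minima of the objective function

### 3.1 Bounds in all dimensions

The stationary points of $J$ satisfy
$$M\Gamma(\Gamma^TM\Gamma)^{-1}+N\Gamma(\Gamma^TN\Gamma)^{-1}=2\Gamma(\Gamma^T\Gamma)^{-1},\tag{3.1}$$
where $\Gamma$ is any basis of the subspace. This equation is linear in $\Gamma$ once three symmetric $u\times u$ matrices are given. They contain $3u(u+1)/2$ numbers, of which $u^2$ describe the choice of basis. The remaining $\kappa$ numbers control the count.

**Proposition 1.** For $1\le u<d$, $L(u,d)\le(17d/u)^{\kappa}$. Moreover, there is a nonempty open set of pairs $M>0$, $U>0$ for which $J$ has $L(u,d)$ local minimizers with positive definite Hessians.

**Proposition 2.** For $1\le u\le d/2$, $L(u,d)\ge(d/u)^{cu^2}$ with $c=10^{-5}$.

Together these give $\log L(u,d)\asymp u^2\log(d/u)$. We have not tried to optimize $c$.

The lower bound starts from a quadratic limit of $J$. For symmetric $A$ and $C$, take $M=I+\delta A$ and $N=I-\delta A+\delta^2(C+A^2)$. Expanding the two log determinants shows that, uniformly as $\delta\to0$,
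$$\delta^{-2}J(\Gamma)\to q(P_\Gamma),\qquad q(P)=\mathrm{tr}(CP)+\tfrac12\|AP-PA\|^2.\tag{3.2}$$
Equivalently, $q(P_\Gamma)=\mathrm{tr}\{\Gamma^T(C+A^2)\Gamma\}-\|\Gamma^TA\Gamma\|^2$.

The function $q$ has a single concave term. We show that, by separating the eigenvalues of $A$ into groups, it can imitate functions with several. These can be made to attain their minimum exactly at the subspaces that meet eight given subspaces in prescribed dimensions. Finding such subspaces is a problem of Schubert calculus, and it can have a very large number of real solutions.

**Remark 1.** Consider the normal multivariate linear model with $d$ responses, $p\ge d$ predictors, a design of full rank and more than $p+d$ observations. Then $\widehat M=S_{Y|X}$ and $\widehat U=S_Y-S_{Y|X}$ are independent, and each has full support on the positive definite matrices. By Proposition 1 the sample objective function has $L(u,d)$ strict local minima with positive probability, whatever the true parameters. That probability may be very small.

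### 3.2 The exact exponent

The next proposition shows that the exponent in Proposition 1 cannot be lowered.

**Proposition 3.** For $1\le u<d$, $L(u,d)\ge\lfloor d/(8u^4)\rfloor^{\kappa}$. Hence $L(u,d)\asymp d^{u(u+3)/2}$ as $d\to\infty$ with $u$ fixed.

The orders for $u=1,2,3,4$ are $d^2$, $d^5$, $d^9$ and $d^{14}$. In the construction, each of the $u$ basis vectors contributes two factors of order $d$, and each of the $\binom u2$ pairs of basis vectors contributes one more.

### 3.3 The population objective function

The eigenvector picture is accurate for fixed $u$ when the envelope structure holds exactly.

**Proposition 4.** Assume that $\dim\mathcal E_M(U)=u$, where $1\le u<d$.

(a) The number of strict local minimizers of $J$ on $\mathcal G_{u,d}$ is at most $\sum_{k=0}^u\binom{d-u}{u-k}L(k,u)$. For fixed $u$ this is $\binom du\{1+O(1/d)\}$.

(b) If $M$ has distinct eigenvalues and $\|U\|$ is sufficiently small, there are at least $\binom du$ strict local minimizers.

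For fixed $u$, then, the excess over $\binom du$ in Proposition 3 requires a departure from the $u$-dimensional envelope model, such as sampling error or a working dimension that is too small.

### 3.4 Connections with previous work

When $U=0$, $J$ is the logarithm of the measure of least squares inefficiency studied by Bloomfield and Watson (1975). Up to reparameterization, the limit $q$ in (3.2) is the function that Ayral et al. (2026) study in quantum embedding. They use its commutator form, give a sufficient condition for a convex relaxation to be exact, and exhibit local minima that are not global. Martínez (1994) proved that a quadratic function on a sphere has at most one such minimum.

Our upper bound applies Bézout's theorem to stationarity equations, as Nie and Ranestad (2009) do for general polynomial programs. Our lower bounds use the persistence of local minima under variational convergence (Kohn and Sternberg, 1989). Proposition 2 also relies on the reality theorem of Vakil (2006), and on a standard way of finding large tensor product multiplicities by comparing dimensions (see Pak, Panova and Yeliussizov, 2019). Proposition 4(a) extends a concavity argument that Cook and Zhang (2016) gave for one direction.

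## 4 The 1D algorithm

### 4.1 The number of possible outputs

Suppose that $k$ directions have been found, and let $G_{0k}$ be a semi-orthogonal basis of their orthogonal complement. The 1D algorithm minimizes
$$D_k(w)=\log(w^TG_{0k}^TMG_{0k}w)+\log\big[w^T\{G_{0k}^T(M+U)G_{0k}\}^{-1}w\big]$$
over unit vectors $w$ and adds the direction $G_{0k}w$. Each $D_k$ is an instance of (2.1) on $\mathcal G_{1,d-k}$. A numerical routine may stop at any of its local minima.

**Proposition 5.** For $d\ge2$, $L(1,d)\le\binom d2+1$. Consequently, if each of its $u<d$ steps returns a strict local minimizer of $D_k$, the 1D algorithm has at most $(d^2/2)^u$ possible output subspaces.

At $u=\lfloor d/2\rfloor$ this bound is $2^{O(d\log d)}$, against $2^{\Theta(d^2)}$ local minima for FG optimization in the worst case. The 1D steps are not free of the problem, since Proposition 3 gives $L(1,d)\ge\lfloor d/8\rfloor^2$.

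### 4.2 An example

Already for $d=3$ there can be more local minima than eigenvectors. Adapting a matrix of Demmel (1987), let $X$ be strictly upper triangular with $x_{12}=x_{23}=b$ and $x_{13}=-b^2$. As $b\to\infty$, the spectral norm of $b^{-2}(tI-X)^{-1}$ tends to $|t-1|/t^3$ locally uniformly on $t>0$.

For large $b$, the smallest singular value of $X-tI$ therefore has a positive local minimum near $t=3/2$. It survives when three small distinct numbers are placed on the diagonal of $X$. For unit $w$,
$$\|(X-tI)w\|^2=q(w)+(t-w^TXw)^2,\qquad q(w)=w^TX^TXw-(w^TXw)^2.$$
So $q$ has a positive local minimum besides its three zeros, which are the eigenvectors of $X$. By (3.2) and Lemmas A1 and A2 below, $L(1,3)\ge4$, which equals the bound in Proposition 5.

## 5 Conclusion

For $u\le d/2$, the worst-case number of strict local minima of the envelope objective function is $(d/u)^{\Theta(u^2)}$, and for fixed $u$ it has order $d^{u(u+3)/2}$. The 1D algorithm replaces this by at most $(d^2/2)^u$ possible outcomes, which gives quantitative support to the reasoning behind it.

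Our examples have $M$ close to the identity and $U$ of full rank, and their minima are shallow. We have not determined the count for typical data or for $U$ of small rank. The best constant in the exponent when $u$ is proportional to $d$ also remains open.

## A Appendix: Proofs and Technical Details

### A.1 Persistence of local minima

Let $f$ be a lower semicontinuous function from a locally compact metric space to $\mathbb R\cup\{\infty\}$. A *trap* of $f$ is a nonempty compact set $K$ on which $f$ has a finite constant value $f(K)$, such that $f>f(K)$ on $O\setminus K$ for some neighborhood $O$ of $K$. A strict local minimizer is a trap with one point.

**Lemma A1.** Let $K$ be a trap of $f$.

(i) Let $f_\epsilon$ be continuous on a fixed neighborhood of $K$. Assume that, as $\epsilon\downarrow0$, $\liminf f_\epsilon(x_\epsilon)\ge f(x)$ whenever $x_\epsilon\to x$. Assume also that each $x\in K$ is the limit of points $x_\epsilon$ with $f_\epsilon(x_\epsilon)\to f(x)$. Then every neighborhood of $K$ contains a trap of $f_\epsilon$ for all small $\epsilon$.

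(ii) Let $f(x)=\min_yF(x,y)$ with $F$ continuous, where $y$ may range over a fiber depending on $x$. If the set of minimizing pairs $(x,y)$ with $x\in K$ is compact, it is a trap of $F$.

*Proof.* For (i), take a small open set $O\supset K$ with compact closure and with $f>f(K)$ on $\bar O\setminus K$. By compactness,
$$\limsup\,\min_{\bar O}f_\epsilon\le f(K)<\liminf\,\min_{\partial O}f_\epsilon.$$
For small $\epsilon$ the minimizers of $f_\epsilon$ over $\bar O$ thus form a compact subset of $O$, which is a trap. Part (ii) follows from the definition. ∎

Part (i) covers locally uniform convergence. It also covers penalties: if $f_0$ and $p\ge0$ are continuous, then traps of $f_0$ restricted to $\{p=0\}$ yield nearby traps of $f_0+p/\epsilon$. In both parts, finitely many disjoint traps yield disjoint traps. The compactness required in (ii) will always follow from coercivity in $y$ or compactness of its range.

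**Lemma A2.** If $J$ has $T$ disjoint traps, then after an arbitrarily small change of $(M,N)$ it has $T$ distinct local minimizers with positive definite Hessians. At each of them $(\Gamma^TM\Gamma)^{-1}\Gamma^TN\Gamma$ has distinct eigenvalues.

*Proof.* Choose $\Gamma$ in the first trap and replace $M$ by $M+\delta Q_\Gamma$. In the chart $\mathrm{span}(\Gamma+\Gamma_0Z)$ this adds
$$\delta\,\mathrm{tr}\{Z(\Gamma^TM\Gamma)^{-1}Z^T\}+O(\|Z\|^3)$$
to $J$. So $\Gamma$ becomes a local minimizer with positive definite Hessian.

In blocks relative to $(\Gamma,\Gamma_0)$, stationarity reads $M_{21}M_{11}^{-1}+N_{21}N_{11}^{-1}=0$. Change $N_{11}$ slightly so as to separate the eigenvalues, and change $N_{21}=N_{12}^T$ so that this equation still holds.

Both properties persist under small perturbations, by the implicit function theorem. The other traps persist by Lemma A1. We can therefore treat the traps in turn. ∎

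### A.2 Proposition 1

*Proof.* We use the multihomogeneous Bézout theorem (Morgan and Sommese, 1987). Consider $n_1+n_2$ polynomial equations on $\mathbb C^{n_1}\times\mathbb C^{n_2}$, or on $\mathbb P^{n_1}\times\mathbb P^{n_2}$, with degrees $(a_i,b_i)$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}$ in $\prod_i(a_i\alpha+b_i\beta)$.

Take any $T$ strict local minimizers and apply Lemma A2. At each resulting minimizer choose a basis with $\Gamma^TM\Gamma=I$ and $\Gamma^TN\Gamma=\Theta^{-1}$, where $\Theta$ is diagonal with distinct entries. Put $\Lambda=(\Gamma^T\Gamma)^{-1}$. By (3.1),
$$M\Gamma+N\Gamma\Theta=2\Gamma\Lambda,\qquad(\Gamma^TN\Gamma\Theta)_{jj}=1\ \ (j\le u),\qquad\Lambda\Gamma^T\Gamma+\Gamma^T\Gamma\Lambda=2I.\tag{A1}$$
Regard this as a system of $du+\kappa$ equations in $\Gamma\in\mathbb C^{d\times u}$ and in the $\kappa$ entries of a diagonal $\Theta$ and a symmetric $\Lambda$.

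Each of our solutions is isolated. At a nearby complex solution, the map $X\mapsto\Lambda X+X\Lambda$ is invertible, so $\Gamma^T\Gamma=\Lambda^{-1}$. The first equation then gives
$$\Gamma^TM\Gamma+\Gamma^TN\Gamma\Theta=2I.$$
Thus $\Gamma^TN\Gamma\Theta$ is symmetric, so $\Gamma^TN\Gamma$ commutes with $\Theta$ and is diagonal. It follows that $\Gamma^TN\Gamma=\Theta^{-1}$ and $\Gamma^TM\Gamma=I$, and hence that (3.1) holds.

The Hessian is nonsingular, so the holomorphic extension of $J$ has no other stationary subspace nearby. Within the given subspace, the two normalizations determine the basis up to signs and order. This proves isolation.

The first $du$ equations in (A1) have degrees $(1,1)$ and the other $\kappa$ have degrees $(2,1)$. Hence
$$T\le\sum_j\binom{du}j\binom\kappa j2^j\le2^\kappa\binom{du+\kappa}\kappa\le\{2e(1+du/\kappa)\}^\kappa\le(6e\,d/u)^\kappa,$$
and $6e<17$. Since $L(u,d)$ is finite, it is attained. The last assertion follows from Lemma A2, the rescaling of $N$ in Section 2 and the implicit function theorem. ∎

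### A.3 Block functions

A *block function* on $\prod_j\mathcal G_{u_j,k_j}$ is a function of the form
$$h(V_1,V_2,\dots)=\sum_j\big\{\mathrm{tr}(V_j^TC_jV_j)-\|V_j^TA_jV_j\|^2\big\}+\sum_{j<l}\|V_j^TW_{jl}V_l\|^2.\tag{A2}$$
Here $V_j\in\mathbb R^{k_j\times u_j}$ is semi-orthogonal, $A_j$ and $C_j$ are symmetric, and the $W_{jl}$ are arbitrary.

**Lemma A3.** If a block function has $T$ disjoint traps, then $L(u,d)\ge T$ whenever $u\ge\sum_ju_j$ and $d-u\ge\sum_j(k_j-u_j)$.

*Proof.* By adding blocks $\mathcal G_{0,k}$ and $\mathcal G_{k,k}$, which are single points, we may assume that $u=\sum u_j$ and $d=\sum k_j$. Put $E_{jl}=W_{jl}/\sqrt2$. Let $q_\epsilon$ be the function $q$ in (3.2) in which $A$ is block diagonal with blocks $j\epsilon^{-1}I+A_j$, and $C$ is symmetric with blocks
$$C_{jl}=-\frac{l-j}\epsilon E_{jl}\quad(j<l),\qquad C_{jj}=C_j-A_j^2+\sum_{l>j}E_{jl}E_{jl}^T+\sum_{i<j}E_{ij}^TE_{ij}.$$
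Write $Y_{jl}=(l-j)P_{jl}/\epsilon$. The $(j,l)$ block of $AP-PA$ is $-Y_{jl}+O(\epsilon\|Y_{jl}\|)$, so
$$q_\epsilon(P)=\sum_j\Big\{\mathrm{tr}(C_{jj}P_{jj})+\tfrac12\|A_jP_{jj}-P_{jj}A_j\|^2\Big\}+\sum_{j<l}\Big\{(1+O(\epsilon))\|Y_{jl}\|^2-2\langle E_{jl},Y_{jl}\rangle\Big\}.$$

Work on the open set where $|\mathrm{tr}P_{jj}-u_j|<1/2$ for all $j$. Suppose that $P^\epsilon\to P^0$ along a sequence on which $q_\epsilon(P^\epsilon)$ is bounded above. Then the $Y_{jl}$ are bounded, so $P^0$ is block diagonal, with blocks $\Pi_j=V_jV_j^T$ of rank $u_j$. The identity $P^2=P$ shows that every limit point $Y$ of $Y_{jl}$ satisfies
$$Y=\Pi_jY+Y\Pi_l.\tag{A3}$$

Conversely, take matrices $Y_{jl}$ satisfying (A3). Let $Z$ be symmetric, with zero diagonal blocks and $Z_{jl}=Y_{jl}/(l-j)$. Then $Z=P^0Z+ZP^0$, so $Z$ is tangent to $\mathcal G_{u,d}$ at $P^0$. Hence these $Y_{jl}$ are attained in the limit by projections $P^\epsilon=P^0+\epsilon Z+O(\epsilon^2)$.

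Equation (A3) says that $\Pi_jY\Pi_l=0$ and $(I-\Pi_j)Y(I-\Pi_l)=0$. The minimum of $\|Y\|^2-2\langle E_{jl},Y\rangle$ on this linear space is
$$2\|\Pi_jE_{jl}\Pi_l\|^2-\|\Pi_jE_{jl}\|^2-\|E_{jl}\Pi_l\|^2.$$
The last two terms cancel the sums in $C_{jj}$ and $C_{ll}$. So $q_\epsilon$ converges, in the sense of Lemma A1(i), to the function equal to $h$ on block diagonal projections and to $\infty$ elsewhere.

For small $\epsilon$, $q_\epsilon$ therefore has $T$ disjoint traps. Now apply (3.2), Lemma A1(i) and Lemma A2. ∎

**Free rows.** It is convenient to allow a block $\binom VZ$ in which $V$ is semi-orthogonal and $Z$ is unconstrained. Blocks that differ by right multiplication by an orthogonal matrix are identified. The map
$$\binom VZ\mapsto\widetilde V=\binom V{\delta Z}(I+\delta^2Z^TZ)^{-1/2}$$
identifies such blocks with an open subset of a Grassmann manifold with the same numbers of rows and columns.

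Substituting $\mathrm{diag}(I,\delta^{-1}I)\widetilde V$ for $\binom VZ$ in (A2) gives an ordinary block function. As $\delta\to0$ it converges locally uniformly to the original one, and the upper part of $\widetilde V$ tends to $V$. By Lemma A1(i), free rows can thus be *absorbed* without losing traps, and with an arbitrarily small effect on the location of $V$. The same holds for any continuous function of quadratic forms in the block and of additional parameters.

### A.4 Additional concave terms

Each block in (A2) has one concave term. The next lemma produces more of them from the terms that link different blocks.

Let $g(V)=\mathrm{tr}(V^TCV)-\|V^TA_0V\|^2$ on $\mathcal G_{m,k}$. Let $A_1,\dots,A_r\ge0$ and $1\le a\le m$, and define
$$g^*(V)=g(V)-\sum_{i=1}^r\sum_{b=1}^a\lambda_b^2(V^TA_iV).$$
Partition a basis $V$ of a point of $\mathcal G_{m,k+ra}$ into $V_0\in\mathbb R^{k\times m}$ and $\Xi_1,\dots,\Xi_r\in\mathbb R^{a\times m}$. For $\omega\in\mathbb R^r$, put
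$$g_\epsilon(V;\omega)=g(V_0)+\frac2{\epsilon^2}\sum_{i=1}^r\Big[\omega_i^2\,\mathrm{tr}\big\{\Xi_i\big(I+\epsilon V_0^TA_iV_0-\tfrac12\Xi_i^T\Xi_i\big)^{-1}\Xi_i^T\big\}-\|\Xi_i\|^2\Big].$$

**Lemma A4.** (a) If $g^*$ has $T$ disjoint traps, then so does $g_\epsilon(\cdot\,;\mathbf 1)$ for small $\epsilon$. On the new traps, $V_0$ is as close as desired to a basis of a point of the old ones.

(b) There are square matrices $G_i$ such that
$$g_\epsilon(V;\omega)=\min_{Z_1,\dots,Z_r}\Big[g(V_0)+\sum_{i=1}^r\big\{\|Z_i\|^2+\|Z_i^TG_iV-2\epsilon^{-1}\omega_i\Xi_i\|^2-2\epsilon^{-2}\|\Xi_i\|^2\big\}\Big],\tag{A4}$$
where $Z_i\in\mathbb R^{(k+ra)\times a}$.

*Proof.* (a) Use the coordinates $\Xi_i=\sqrt\epsilon X_i$ and $V_0=\widehat V(I-\epsilon\sum_iX_i^TX_i)^{1/2}$, with $\widehat V$ semi-orthogonal. Expanding the inverse gives, locally uniformly,
$$g_\epsilon(V;\mathbf 1)\to g(\widehat V)+\sum_i\big\{\|X_i^TX_i-\widehat V^TA_i\widehat V\|^2-\|\widehat V^TA_i\widehat V\|^2\big\}.$$
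The matrix $X_i^TX_i$ ranges over the positive semi-definite matrices of rank at most $a$. By the Eckart–Young theorem, the minimum of the limit over the $X_i$ is $g^*(\widehat V)$. Apply both parts of Lemma A1.

(b) The form $\|V\|^2-\|\Xi_i\|^2+2\epsilon\,\mathrm{tr}(V_0^TA_iV_0)$ is positive semi-definite. So there is a $G_i$ with
$$V^TG_i^TG_iV=V^TV-\Xi_i^T\Xi_i+2\epsilon V_0^TA_iV_0.$$
Now use $V^TV=I$ and the ridge regression identity
$$\min_Z\{\|Z\|^2+\|Z^TH-B\|^2\}=\mathrm{tr}\{B(I+H^TH)^{-1}B^T\}.\qquad∎$$

### A.5 Proposition 2

*Proof.* We use the following theorem of Vakil (2006); see also Mukhin, Tarasov and Varchenko (2009). Given Schubert conditions on a Grassmann manifold whose codimensions add up to its dimension, there are real flags for which the solutions are finite in number, all real, and as many as the intersection number. The facts about Schubert classes and representations used below are in Fulton (1997).

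*Step 1: a Schubert problem.* Let $a,n\ge1$, $b=na$ and $k=2a+4b$. For a subspace $\mathcal F\subset\mathbb R^k$ of dimension $a+3b$, the condition $\dim(\mathcal H\cap\mathcal F)\ge a$ on $\mathcal H\in\mathcal G_{2a,k}$ is the Schubert condition of the rectangular partition $(b^a)$. It has codimension $ab$, and $\dim\mathcal G_{2a,k}=8ab$.

Hence there are real subspaces $\mathcal F_1,\dots,\mathcal F_8$ for which the eight conditions have exactly $T$ real solutions, where $T$ is the intersection number. If $\mathbb V$ is the irreducible representation of $GL_{2a}(\mathbb C)$ with highest weight $(b^a)$, then $T$ is the multiplicity of $\det^{4b}$ in $\mathbb V^{\otimes8}$.

*Step 2: the number of solutions.* Write $\mathbb V^{\otimes4}=\bigoplus_\lambda c_\lambda\mathbb V_\lambda$, where $|\lambda|=4ab$. Since $\mathbb V\cong\mathbb V^*\otimes\det^b$, we have $T=\sum_\lambda c_\lambda^2$. The Cauchy–Schwarz inequality and the Cauchy identity give
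$$(\dim\mathbb V)^8\le T\sum_{|\lambda|=4ab}(\dim\mathbb V_\lambda)^2=T\dim\mathrm{Sym}^{4ab}(\mathbb C^{4a^2})\le T\binom{4ab+4a^2}{4a^2}\le T\{e(n+1)\}^{4a^2}.$$
By Weyl's formula,
$$\dim\mathbb V=\prod_{i\le a<j\le2a}\Big(1+\frac b{j-i}\Big)\ge(n+1)^{a^2}.$$
The inequality is Jensen's: $\log(1+b/x)$ is convex in $x$, and $j-i$ has mean $a$. Therefore
$$T\ge\{(n+1)/e\}^{4a^2}.\tag{A5}$$

*Step 3: a block function.* In Lemma A4 take $m=2a$, $r=8$, $g=0$ and $A_i=P_{\mathcal F_i}$. Then $g^*(V)\ge-8a$, with equality exactly when $\dim\{\mathrm{span}(V)\cap\mathcal F_i\}\ge a$ for all $i$. So $g^*$ has $T$ strict minimizers.

By Lemma A4 and Lemma A1(ii), the expression minimized in (A4), with $\omega=\mathbf 1$, has $T$ disjoint traps as a function of $(V,Z_1,\dots,Z_8)$. This expression is a block function with free rows. Its blocks are $V$ and $\binom{O_i}{Z_i}$ for $i\le8$, where $O_i$ is an $a\times a$ orthogonal matrix that can be normalized to the identity. The linking terms are $\|Z_i^TG_iV-2\epsilon^{-1}O_i^T\Xi_i\|^2$.

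The block $V$ has $(10+4n)a$ rows and $2a$ columns. Each other block has $(11+4n)a$ rows and $a$ columns. After absorbing the free rows, Lemma A3 gives
$$L(u,d)\ge T\quad\text{whenever}\quad u\ge10a\ \text{ and }\ d-u\ge(88+36n)a.$$

*Step 4: choice of $a$ and $n$.* Let $x=d/u\ge2$. If $u\ge300$, take $a=\lfloor u/300\rfloor$ and $n=\lceil ex\rceil-1$. Then
$$(88+36n)a\le150xa\le d/2\le d-u.$$
Since $a\ge u/600$, (A5) gives $L(u,d)\ge x^{4a^2}\ge x^{u^2/90000}$.

If $u<300$, Proposition 4(b), whose proof is independent of this one, gives $L(u,d)\ge\binom du\ge x^u\ge x^{u^2/300}$. ∎

### A.6 Proposition 3

We first construct a function of one vector with many traps. A linear functional must be nearly constant on all of them, because its value will later serve as a weight $\omega_i$ in Lemma A4.

**Lemma A5.** Let $u,n\ge1$, $\eta>0$ and $k=(u+1)(n+1+2un)$. There are a vector $\ell\in\mathbb R^k$ and a function
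$$g^*(w)=w^TCw-\sum_{i=0}^{u-1}(w^TA_iw)^2,\qquad A_i\ge0,$$
on $\mathcal G_{1,k}$ with $n^{u+1}$ disjoint traps, on all of which $|(\ell^Tw)^2-1|<\eta$.

*Proof. Step 1: a function with $n^{u+1}$ traps.* For $s\in\mathbb R^u$ let
$$\pi(s)=\sum_{l=1}^u\Big\{2-2\prod_{b=1}^n(1-s_l/b)^2\Big\}.$$
This polynomial has degree $2n$ and vanishes at $0$. It has a strict maximum, of value $2u$, at each point of $\{1,\dots,n\}^u$. For small $\sigma>0$ and $\rho=\sigma^{2n+1}$, define on $\mathcal G_{1,n}\times\mathbb R^u$
$$R(x,t)=\sum_{j=1}^n\rho^{2j}x_j^2-\Big\{\sum_{j=1}^n\rho^j\pi(t/\sigma^j)x_j\Big\}^2.$$

Fix $i\le n$ and use the coordinates
$$t=\sigma^is,\qquad x\propto(\rho^{i-1}\xi_1,\dots,\rho\xi_{i-1},1,\xi_{i+1},\dots,\xi_n).$$
For bounded $s$, we have $\pi(\sigma^{i-j}s)=O(\sigma)$ when $j<i$, and $\rho^{j-i}\pi(\sigma^{i-j}s)=O(\sigma)$ when $j>i$. Hence, locally uniformly as $\sigma\to0$,
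$$\rho^{-2i}R\to\frac{\sum_{j<i}\xi_j^2+1-\pi(s)^2}{1+\sum_{j>i}\xi_j^2}.$$
Since $1-4u^2<0$, the limit has a strict local minimum at $\xi=0$ for each $s\in\{1,\dots,n\}^u$.

For small $\sigma$, $R$ therefore has $n^u$ disjoint traps with $x$ near the $i$-th coordinate axis, for each $i$. On all $n^{u+1}$ of these traps, $(\sum_jx_j)^2$ is as close to 1 as we wish.

*Step 2: reduction to degree two in $t$.* The function $R$ is the minimum over a free scalar $c_0$ of
$$\sum_j\rho^{2j}x_j^2-2\sum_j\rho^jx_j\,c_0\pi(t/\sigma^j)+c_0^2.$$
Introduce free scalars $c_{l,b}$ for $l\le u$ and $1\le b\le2n$, put $c_{l,0}=c_0$, and use the penalty
$$\sum_{l,b}(c_{l,b}-t_lc_{l,b-1})^2.$$
On its zero set $c_{l,b}=c_0t_l^b$, so each $c_0\pi(t/\sigma^j)$ equals a fixed linear form in $c$.

Make this substitution, add a large multiple of the penalty, and absorb the free rows $c$. By Lemma A1 the traps persist. The resulting function is $y^TB(t)y$, where $y$ is a unit vector with $n+1+2un$ entries and $B(t)$ is a matrix polynomial of degree at most two.

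*Step 3: elimination of $t$.* There is a quadratic form $Q$ with $y^TB(t)y=Q(y,t_1y,\dots,t_uy)$. For free vectors $z_1,\dots,z_u$, the penalty
$$\sum_l\{\|z_l\|^2-(y^Tz_l)^2\}$$
is nonnegative. It vanishes exactly when each $z_l=t_ly$ for some scalar $t_l$.

Add a large multiple of this penalty to $Q(y,z_1,\dots,z_u)$ and absorb the free rows $z_l$. The traps again persist. The result is a quadratic form minus $u$ squares of quadratic forms, on $\mathcal G_{1,k}$.

Adding a multiple of $I$ to $A_i$ can be compensated in $C$, so we may take $A_i\ge0$. Let $\ell^Tw$ be the sum of the coordinates that came from $x$. ∎

*Proof of Proposition 3.* Fix $n\ge1$. We prove the following statement by induction on $u$. For every $\eta>0$ there are vectors $\ell_1,\dots,\ell_u$ and a block function $h(v_1,\dots,v_u)$ such that:

- each block has one column, and there are at most $8u^4n$ rows in all;
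- $h$ has $n^{u(u+3)/2}$ disjoint traps;
- on these traps, $|(\ell_j^Tv_j)^2-1|<\eta$ for all $j$.

The proposition then follows from Lemma A3 with $n=\lfloor d/(8u^4)\rfloor$, being trivial if this number is zero.

The case $u=1$ is Lemma A5, since then $k=2(3n+1)\le8n$. For $u>1$, take $g^*$ and $\ell$ from Lemma A5 and apply Lemma A4 with $m=a=1$ and $r=u-1$. For a fixed small $\epsilon$, the function $g_\epsilon(v;\mathbf 1)$ has $n^{u+1}$ disjoint traps on which $|(\ell_u^Tv)^2-1|<\eta$. Here $\ell_u$ is $\ell$ extended by zeros.

Surround these traps by open sets $O$ with disjoint compact closures, on which the same inequality holds, and such that
$$\min_{\partial O}g_\epsilon(\cdot\,;\omega)>\min_{\bar O}g_\epsilon(\cdot\,;\omega)\tag{A6}$$
at $\omega=\mathbf 1$. By continuity there is $\eta'\in(0,\eta)$ such that (A6) holds whenever $|\omega_i^2-1|<\eta'$ for all $i$.

Now apply the induction hypothesis with $\eta'$ to obtain $h'(v_1,\dots,v_{u-1})$. Surround its traps in the same way by open sets $O'$, so that $|(\ell_i^Tv_i)^2-1|<\eta'$ on $\bar O'$ and $\min_{\partial O'}h'>\min_{\bar O'}h'$. For $\gamma>0$ consider
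$$h'(v_1,\dots,v_{u-1})+\gamma\,g_\epsilon(v;\ell_1^Tv_1,\dots,\ell_{u-1}^Tv_{u-1}).\tag{A7}$$
Its minimizers over $\bar O'\times\bar O$ avoid $\bar O'\times\partial O$ by (A6). They avoid $\partial O'\times\bar O$ when $\gamma$ is small. So each product $O'\times O$ contains a trap, and the number of products is
$$n^{(u-1)(u+2)/2}\,n^{u+1}=n^{u(u+3)/2}.$$

By (A4), the function (A7) is the minimum over $Z_1,\dots,Z_{u-1}$ of a block function in which $Z_i$ is attached to $v_i$ as free rows. Indeed,
$$Z_i^TG_iv-2\epsilon^{-1}(\ell_i^Tv_i)\Xi_i$$
is bilinear in $\binom{v_i}{Z_i}$ and $v$, so its square is the linking term between blocks $i$ and $u$. Apply Lemma A1(ii) and absorb the free rows. This preserves the traps and the strict inequalities for the $\ell_j$.

Finally, $k\le2(u+1)^2n$, so the number of rows added is $u(k+u-1)\le8u^3n$. The total is at most $8u^4n$. ∎

### A.7 Proposition 4

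*Proof.* (a) Let $e_1,\dots,e_{d-u}$ be an orthonormal basis of $\mathcal E_M^\perp(U)$ consisting of eigenvectors of $M$. Since $Ue_i=0$, each $e_i$ is also an eigenvector of $N$, with the reciprocal eigenvalue.

Suppose that a subspace $\mathcal S$ neither contains $e_i$ nor is orthogonal to it. Then it has an orthonormal basis with first vector $\sqrt\tau\,e_i+\sqrt{1-\tau}\,f$, where $0<\tau<1$ and $f\perp e_i$ is a unit vector, and with all other vectors orthogonal to $e_i$ and $f$. As $\tau$ varies, both determinants in (2.1) are positive affine functions of $\tau$. So $J$ is concave along this curve, and $\mathcal S$ is not a strict local minimizer.

Every strict local minimizer is therefore the sum of a $k$-dimensional subspace $\mathcal S_1\subseteq\mathcal E_M(U)$ and the span of $u-k$ of the vectors $e_i$. These vectors contribute zero to $J$. Hence $\mathcal S_1$ is a strict local minimizer for the restrictions of $M$ and $U$ to the envelope. This gives the bound. For fixed $u$, the term with $k=0$ is $\binom{d-u}u$ and the others are $O(d^{u-1})$.

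(b) Let $U=0$ and let $\Gamma$ consist of any $u$ eigenvectors of $M$, with eigenvalues $\mu_j$. Let $\Gamma_0$ consist of the others, with eigenvalues $\nu_i$. In the chart $\mathrm{span}(\Gamma+\Gamma_0Z)$,
$$J=\sum_{i,j}z_{ij}^2\Big(\frac{\nu_i}{\mu_j}+\frac{\mu_j}{\nu_i}-2\Big)+O(\|Z\|^4).$$
All the coefficients are positive. These $\binom du$ minimizers persist for small $U$ by the implicit function theorem. ∎

### A.8 Proposition 5

*Proof.* By Lemma A2, it is enough to bound the number of local minimizers with positive definite Hessians. Perturbing $M$ can move the gradient at any given point in any tangent direction. By Sard's theorem we may therefore also assume that all stationary points are nondegenerate.

A stationary point $w$ gives a solution in $\mathbb P^{d-1}\times\mathbb P^2$ of
$$(xM+yN-zI)w=0,\qquad x\,w^TMw=y\,w^TNw,$$
with $(x:y:z)=(1/w^TMw:1/w^TNw:2/w^Tw)$. At any nearby complex solution, the two equations force $(x:y:z)$ to have this same form, so $w$ satisfies (3.1). By nondegeneracy our solution is isolated.

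The number of stationary points is thus at most the coefficient of $\alpha^{d-1}\beta^2$ in $(\alpha+\beta)^d(2\alpha+\beta)$, which is $d^2$.

Let $c_i$ be the number of stationary points of index $i$. The Morse inequalities on real projective space, with coefficients modulo 2 (Milnor, 1963), state that
$$\sum_ic_it^i=1+t+\dots+t^{d-1}+(1+t)Q(t)$$
for a polynomial $Q$ with nonnegative coefficients. Setting $t=1$ gives $Q(1)\le(d^2-d)/2$. Hence $c_0=1+Q(0)\le1+\binom d2$.

Each step of the 1D algorithm consequently has at most $\binom d2+1\le d^2/2$ possible outcomes, whatever happened in the earlier steps. ∎
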